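\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Finite rank and optimal sampling rates for positive semi-definite embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive semi-definite embedding reduces the dimension of a dataset by solving a semi-definite program with a constraint on the diagonal. Fanuel, Aspeel, Delvenne and Suykens proved that the infinite dimensional version of this program has a nuclear solution. We prove that, for a continuous kernel with positive diagonal, every solution has finite rank. For a positive semi-definite kernel, the rank is at most a fractional covering number $\tau$, which depends neither on the distribution of the data nor on the sample size. For the Gaussian diffusion kernel we estimate $\tau$ explicitly, and on an interval we show that the solution is unique and has rank two. We then prove that, for a fixed kernel, the out-of-sample extension computed from $n$ points is feasible for the infinite dimensional problem and optimal up to $O(\tau^2/n)$. No differentiability or regularization is needed. The rank bound is attained, and the rate is minimax optimal in both $\tau$ and $n$ when $n$ is large.
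\end{abstract}

\section{Introduction}

A method of dimensionality reduction should return few coordinates, and these coordinates should stabilize as more data are collected. For Diffusion Maps~\cite{CL}, the number of coordinates is chosen by the user. For the SDP embedding of Fanuel, Aspeel, Delvenne and Suykens~\cite{FADS}, it is the rank of the solution of a semi-definite program. This rank is small in their experiments. Their main theorem, however, only shows that the underlying variational problem has a nuclear solution, whose rank could be infinite. They relate the sampled problem to the variational one only after adding Sobolev regularity and a penalty term.

In this paper, we bound the rank and the sampling error for the original, unregularized problem. Both bounds come from one estimate on the dual variable. We first fix the notations and describe the results.

\subsection{Notations}
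Hilbert spaces are real and separable. The norm of a vector is $|\cdot|$, and $f\otimes g$ is the operator $h\mapsto\langle g,h\rangle f$. Integral operators are written $A,B$, their kernels $a,b$, and matrices are in bold. An operator acts on a vector-valued function one component at a time. We abbreviate positive semi-definite as \emph{psd}. The least number of Euclidean balls of radius $h$ that cover $X\subset\R^D$ is $N(X,h)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants which may change from line to line.

\subsection{Setting and outline of the main results}
Throughout, $X$ is a compact metric space, $\mu$ is a non-zero finite Borel measure on $X$, the function $d:X\to\R_{>0}$ is continuous, and $A$ is a symmetric Hilbert--Schmidt operator on $L^2(\mu)$. Theorem~1 of~\cite{FADS} concerns a nuclear $A$ and the Lebesgue measure on a cube.

\subsubsection{General variational problem}
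By the spectral theorem, the psd nuclear operators $B$ are those with a kernel $b(x,y)=\langle\chi(x),\chi(y)\rangle$, where $\chi\in L^2(\mu;\ell^2)$. We call $\chi$ an \emph{embedding} of $B$. The rank of $B$ is the dimension of the span of the components of $\chi$. The diagonal $b(x,x)=|\chi(x)|^2$ is determined almost everywhere by $B$, because $\int_S|\chi|^2\rmd\mu=\Tr(1_SB1_S)$ for all Borel sets $S$. It agrees with the Mercer diagonal used in~\cite{FADS}. The variational problem is
\begin{equation}
v=\sup\big\{\Tr(AB):\ B\succeq0\text{ nuclear},\ b(x,x)\le d(x)\text{ a.e.}\big\}.\tag{VP}\label{VP}
\end{equation}
We also write its objective as $\Phi(\chi)=\int\langle\chi,A\chi\rangle\rmd\mu$.

Call the kernel $a$ \emph{admissible} if it is continuous and psd, and $a(x,x)>0$ on $X$. Then $a(x,y)=\langle\psi(x),\psi(y)\rangle$ for a continuous map $\psi$ into a Hilbert space $\calH$, and we define
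\begin{equation}
\tau(a)=\inf\big\{\Tr Q:\ Q\succeq0,\ \langle\psi(x),Q\psi(x)\rangle\ge|\psi(x)|^2\text{ for all }x\in X\big\}.\label{tau}
\end{equation}
This number does not depend on the choice of $\psi$, and it is at most the rank of the kernel $a$. It is finite even when that rank is infinite. Indeed, by compactness $X$ can be partitioned into Borel sets $S_1,\dots,S_N$ such that
\begin{equation}
\varrho(x,y):=\frac{a(x,y)}{\sqrt{a(x,x)a(y,y)}}\ge\frac12\quad\text{for all }x,y\in S_j\text{ and all }j.\label{part}
\end{equation}
Pick $y_j\in S_j$, and let $Q$ be four times the sum of the projectors onto the lines $\R\psi(y_j)$. This gives $\tau(a)\le4N$.

Our main result, Theorem~\ref{T1}, strengthens the existence theorem of~\cite{FADS}. For an admissible kernel, \emph{every} solution of~\eqref{VP} satisfies
\begin{equation}
\rank B\le\tau(a)\qquad\text{and}\qquad\chi(x)=\sqrt{d(x)}\,\frac{A\chi(x)}{|A\chi(x)|}\quad\text{a.e.}\label{nys}
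\end{equation}
The second formula can be evaluated outside the support of $\mu$, wherever $A\chi\neq0$. It is thus an out-of-sample extension for~\eqref{VP}, which was left open in~\cite{FADS}.

\subsubsection{Diffusion kernel}
Let $X\subset\R^D$, and suppose that $\mu$ is not concentrated at one point. The kernel used in~\cite{FADS} is
\begin{equation}
\bar a(x,y)=\frac{k(x,y)-u(x)u(y)}{\sqrt{m(x)m(y)}},\qquad k(x,y)=e^{-|x-y|^2/\sigma^2},\label{diff}
\end{equation}
where $m(x)=\int k(x,y)\rmd\mu(y)$ and $u=m/(\int m\rmd\mu)^{1/2}$. Theorem~\ref{T2} shows that
\[
\rank B\le\tau(\bar a)\le2N(X,\sigma/4)+4D+1.
\]
The discrete program of~\cite{FADS} is the case of a counting measure. Hence the dimension of the SDP embedding is bounded uniformly over all datasets in $X$, whatever their size. At every bandwidth $\sigma$, the rank is at most $2$ if $D=1$, and at most $D+2$ for rotation invariant problems. For $D\ge3$ there is no general bound in terms of $D$ alone.

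\subsubsection{Discrete problem and out-of-sample extension}
Given $x_1,\dots,x_n\in X$, consider
\begin{equation}
\max_{\mathbf B\succeq0}\ \sum_{i,j}a(x_i,x_j)\mathbf B_{ij}\quad\text{subject to }\mathbf B_{ii}\le d(x_i)\text{ for all }i.\tag{SDP}\label{SDP}
\end{equation}
Write a solution as $\mathbf B_{ij}=\langle\xi_i,\xi_j\rangle$. The normalized Nystr\"om extension of~\cite{FADS} is
\begin{equation}
\hat\chi(x)=\sqrt{d(x)}\,\frac{\sum_ia(x,x_i)\xi_i}{|\sum_ia(x,x_i)\xi_i|}.\label{oos}
\end{equation}
Here and below, the normalization of the zero vector is zero. The operator $\hat B$ with embedding $\hat\chi$ is feasible for~\eqref{VP}. Let $\kappa^2=\max_xa(x,x)d(x)$. Theorem~\ref{T3} states that for an admissible kernel and an i.i.d.\ sample from any probability measure $\mu$,
\[
0\le v-\Tr(A\hat B)\le C\kappa^2\,\frac{\tau(a)^2+\log(1/\delta)}{n}
\]
with probability at least $1-\delta$. It also gives a matching lower bound for all estimators.

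For comparison, Theorem~3 of~\cite{FADS} treats a regularized program, with a fixed Sobolev kernel and a smooth $B$. It assumes that the smooth problem has a solution. Its error is of order $n^{-1/2}$ times the trace of that solution in the Sobolev space, and its constraints hold only approximately, at a rate that deteriorates with $D$. Our bound compares $\hat B$ with all feasible operators, including the smooth ones, although $\hat B$ itself need not be smooth.

\subsection{Outline}
Section~\ref{S2} treats the variational problem, Section~\ref{S3} the diffusion kernel, and Section~\ref{S4} the sampling error. Section~\ref{S5} contains the examples showing sharpness. The classical tools that we use are stated in the appendix as (F1)--(F7).

\section{Discussion of the variational problem}\label{S2}

\begin{theorem}[Optimal operators have finite rank]\label{T1}\leavevmode
\begin{itemize}
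\item[(i)] The supremum in~\eqref{VP} is attained. The function $p=|A\chi|/\sqrt d$ is the same for all optimal $\chi$, and $v=\int pd\rmd\mu$. A feasible $\chi$ is optimal if and only if
\begin{equation}
A\chi=p\chi\quad\text{and}\quad p\,(d-|\chi|^2)=0\quad\text{a.e.}\label{KKT}
\end{equation}
\item[(ii)] Let $a$ be continuous with $a(x,x)>0$ on $X$, but not necessarily psd. Then $1/p\in L^1(\mu)$. Every solution satisfies $b(x,x)=d(x)$ a.e.\ and the second formula in~\eqref{nys}. Its rank is bounded by a constant depending only on the kernel $a$.
\item[(iii)] If $a$ is admissible, every solution has rank at most $\tau(a)$.
\end{itemize}
\end{theorem}

In finite dimension, the dual variable is bounded below by the diagonal of the cost matrix. That bound degenerates as $n\to\infty$. Its replacement will be an upper bound on $\int a(x,x)/p(x)\rmd\mu$ which is uniform in $\mu$ and $d$.

\subsection{Dual certificate}
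The next lemma adapts the usual second order argument for factorized semi-definite programs; see~\cite{JBAS}.

\begin{lemma}\label{L1}
Let $\chi$ be optimal and $p=|A\chi|/\sqrt d$. Then~\eqref{KKT} holds, and
\begin{equation}
\langle f,Af\rangle\le\int pf^2\rmd\mu\quad\text{for all }f\in L^2(\mu).\label{dual}
\end{equation}
\end{lemma}
\begin{proof}
The feasible embeddings form a convex set, which contains $\chi'=\sqrt d\,A\chi/|A\chi|$. Differentiating $\Phi$ at $\chi$ in the direction $\chi'-\chi$ gives $\int\sqrt d\,|A\chi|\rmd\mu\le\int\langle\chi,A\chi\rangle\rmd\mu$. Since $|\chi|\le\sqrt d$, this forces $\chi=\chi'$ a.e.\ on $\{A\chi\ne0\}$, which is~\eqref{KKT}. In particular $\langle\chi,A\chi\rangle=pd$ a.e.

For bounded $f$ and small $t$, the map $\chi_t=\big(tf,\sqrt{1-t^2f^2/d}\;\chi\big)$ into $\R\oplus\ell^2\simeq\ell^2$ is feasible, and
\[
\Phi(\chi_t)=\Phi(\chi)+t^2\Big(\langle f,Af\rangle-\int pf^2\rmd\mu\Big)+O(t^4).
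\]
This proves~\eqref{dual} for bounded $f$. The general case follows by truncation.
\end{proof}

\subsection{Main part of the proof of Theorem~\ref{T1}}
\begin{proof}
(Existence.) We use weak$^*$ compactness, as in~\cite{FADS}. A maximizing sequence has traces at most $\int d\rmd\mu$. Hence a subsequence $B_j$ converges to a psd nuclear $B$ when tested against compact operators, and $\Tr(AB)=v$. If $(f_i)$ is an orthonormal basis of $L^2(S,\mu)$, Fatou's lemma gives
\[
\int_Sb(x,x)\rmd\mu=\sum_i\langle f_i,Bf_i\rangle\le\liminf_j\sum_i\langle f_i,B_jf_i\rangle\le\int_Sd\rmd\mu.
\]
As the Borel set $S$ is arbitrary, $B$ is feasible.

(Optimality conditions.) Take $p$ from one solution. Lemma~\ref{L1} gives $v=\int pd\rmd\mu$. So, for every feasible $\chi=(\chi_\ell)_\ell$,
\begin{equation}
v-\Phi(\chi)=\int p\,(d-|\chi|^2)\rmd\mu+\sum_\ell\Big(\int p\chi_\ell^2\rmd\mu-\langle\chi_\ell,A\chi_\ell\rangle\Big).\label{gap}
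\end{equation}
All terms are non-negative. By the Cauchy--Schwarz inequality for the non-negative form given by~\eqref{dual}, the $\ell$-th summand vanishes exactly when $p\chi_\ell-A\chi_\ell$ is orthogonal to all bounded functions. Thus~\eqref{KKT} characterizes optimality. It also implies $|A\chi|=p\sqrt d$. This proves (i).

(Integrability of $1/p$.) The partition~\eqref{part} exists under the assumptions of (ii). Fix $j$ and $\eta>0$, and put
\[
f(x)=1_{S_j}(x)\frac{\sqrt{a(x,x)}}{p(x)+\eta},\qquad I_\eta=\int_{S_j}\frac{a(x,x)}{p(x)+\eta}\rmd\mu(x).
\]
By~\eqref{part} and~\eqref{dual}, $I_\eta^2/2\le\langle f,Af\rangle\le\int pf^2\rmd\mu\le I_\eta$. So $I_\eta\le2$. Letting $\eta\to0$ and summing over $j$, we obtain
\[
\int\frac{a(x,x)}{p(x)}\rmd\mu(x)\le2N.
\]
In particular $p>0$ a.e., and~\eqref{KKT} gives $|\chi|^2=d$ and $\chi=A\chi/p$.

(Bounding the rank.) Let $G$ be the operator on $L^2(\mu)$ with kernel $a(x,y)/\sqrt{p(x)p(y)}$, and let $E=\ker(I-G)$. We have just shown that $\|G\|_{HS}\le2N\|\varrho\|_\infty$. Applying~\eqref{dual} to $g/\sqrt p$ for bounded $g$ shows that $G\preceq I$. If $\chi$ is optimal, every $\sqrt p\,\chi_\ell$ lies in $E$. Hence
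\[
\rank B\le\dim E\le\|G\|_{HS}^2\le4N^2\|\varrho\|_\infty^2,
\]
which proves (ii).

Finally, let $a$ be admissible, and define $L:\calH\to L^2(\mu)$ by $Lh=\langle h,\psi\rangle/\sqrt p$. Then $G=LL^*$, so $T=L^*L=\int\psi\otimes\psi\,p^{-1}\rmd\mu$ has the same non-zero eigenvalues as $G$. For $Q$ as in~\eqref{tau},
\[
\Tr T=\int\frac{|\psi|^2}p\rmd\mu\le\int\frac{\langle\psi,Q\psi\rangle}p\rmd\mu=\Tr(QT)\le\Tr Q.
\]
Therefore
\begin{equation}
0\preceq T\preceq I\qquad\text{and}\qquad\dim E\le\Tr T\le\tau(a),\label{trace}
\end{equation}
which proves (iii).
\end{proof}

\subsection{Stability of the solutions}
Let $a$ be admissible and let $(g_i)$ be an orthonormal basis of $E$. For a symmetric matrix $\bM$, put
\[
b_\bM(x,y)=\sum_{i,j}\bM_{ij}\frac{g_i(x)g_j(y)}{\sqrt{p(x)p(y)}},\qquad\calL(\bM)=\sum_{i,j}\bM_{ij}g_ig_j.
\]
By Theorem~\ref{T1}, the optimal kernels are exactly the $b_\bM$ with $\bM$ in
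\[
\mathcal M=\{\bM\succeq0:\ \calL(\bM)=pd\},
\]
and $b_\bM$ has the same rank as $\bM$. Write $\operatorname{dist}(b)$ for the distance in $L^1(\mu\otimes\mu)$ from a kernel $b$ to the set of optimal kernels.

\begin{proposition}[Near-optimal kernels]\label{P1}
Let $a$ be admissible. There are $C>0$ and $\vartheta\in(0,1/2]$, depending on $a,d,\mu$, such that $\operatorname{dist}(b)\le C(v-\Tr(AB))^\vartheta$ for every feasible $B$. If $\calL$ is injective, the solution is unique and one can take $\vartheta=1/2$.
\end{proposition}
\begin{proof}
Let $\eps=v-\Tr(AB)\in[0,v]$. Let $g=\sqrt p\,\chi$, and let $g'$ be its componentwise projection onto $E$. Since $G$ is compact and $G\preceq I$, identity~\eqref{gap} gives $\|g-g'\|_2^2\le C\eps$ and $\|pd-|g|^2\|_1\le\eps$. The Gram kernel of $g'/\sqrt p$ is $b_\bM$ for some $\bM\succeq0$ with $\Tr\bM\le v$. As $p^{-1/2}\in L^2(\mu)$, the Cauchy--Schwarz inequality yields
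\[
\|b-b_\bM\|_1+\|\calL(\bM)-pd\|_1\le C\sqrt\eps.
\]
The range of $\calL$ is finite dimensional and contains $pd$, so on it we may replace the $L^1$ norm by a Euclidean norm. By (F2), applied on $\{\bM\succeq0:\Tr\bM\le v\}$, the distance from $\bM$ to $\mathcal M$ is at most $C\eps^\vartheta$. If $\calL$ is injective, it is at most $C\sqrt\eps$. Finally, $\bM\mapsto b_\bM$ is a bounded linear map into $L^1(\mu\otimes\mu)$.
\end{proof}

\section{Dimension of the SDP embedding}\label{S3}

\begin{theorem}[Rank for the diffusion kernel]\label{T2}
The kernel $\bar a$ in~\eqref{diff} is admissible, and the following holds for all $\sigma>0$ and all $d$.
\begin{itemize}
\item[(i)] With $\beta=2\diam(X)^2/\sigma^2$,
\[
\tau(\bar a)\le\min\Big\{2N(X,\sigma/4)+4D+1,\ \ 1+D\,\frac{e^\beta-1}\beta\Big\}.
\]
\item[(ii)] If $D=1$, every solution has rank at most $2$. If moreover $X$ is an interval and $\mu$ is the Lebesgue measure, then the solution is unique, its rank is exactly $2$, the denominator in~\eqref{nys} has no zero on $X$, and $\calL$ is injective.
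\item[(iii)] If $X$, $\mu$ and $d$ are invariant under $O(D)$, every solution has rank at most $D+2$.
\end{itemize}
\end{theorem}

Part (ii) accounts for the planar embedding of $[-1,1]$ found numerically in~\cite{FADS}.

\subsection{Covering estimate}
\begin{proof}[Proof of admissibility and of (i)]
Let $\calH$ be the reproducing kernel Hilbert space of $k$ on $\R^D$, and let $\phi(x)=k(x,\cdot)$. Then $m=\int\phi\rmd\mu$ and $u=m/|m|$. With $P=I-u\otimes u$, a feature map of $\bar a$ is $\psi(x)=P\phi(x)/\sqrt{m(x)}$. If $P\phi(x)=0$, then $m$ is a multiple of $k(x,\cdot)$, and the Fourier transform shows that $\mu$ is concentrated at $x$. This was excluded, so $\bar a$ is admissible. The constraint in~\eqref{tau} is homogeneous, so we may replace $\psi$ by $P\phi$ there.

Let $\Pi_y$ be the projector onto $\R P\phi(y)$. For all $x,y\in\R^D$,
\begin{equation}
|P\phi(x)|^2-|\Pi_yP\phi(x)|^2\le\big|P\big(\phi(x)-k(x,y)\phi(y)\big)\big|^2\le1-k(x,y)^2.\label{line}
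\end{equation}
Let $x_0$ maximize $u$ on $\R^D$. The equation $\nabla u(x_0)=0$ shows that $x_0$ lies in the convex hull of $X$. It also shows that the orthonormal vectors $h_i=(\sigma/\sqrt2)\,\partial_i\phi(x_0)$, $1\le i\le D$, are orthogonal to $u$. With $t=2|x-x_0|^2/\sigma^2$, we have
\[
\sum_i\langle h_i,P\phi(x)\rangle^2=te^{-t},\qquad1-k(x,x_0)^2=1-e^{-t}.
\]
Since $(e^t-1)/t$ is increasing,~\eqref{line} shows that
\[
Q_\gamma=\Pi_{x_0}+\frac{e^\gamma-1}\gamma\sum_ih_i\otimes h_i
\]
satisfies the constraint in~\eqref{tau} wherever $t\le\gamma$. The choice $\gamma=\beta$ gives the second bound.

The operator $Q_2$ has trace at most $4D+1$ and handles the points with $|x-x_0|\le\sigma$. For the other points, we use
\[
0<2u(x)\le\langle u,\phi(x)+\phi(x_0)\rangle\le\sqrt{2+2k(x,x_0)},
\]
which gives $|P\phi(x)|^2=1-u(x)^2\ge(1-e^{-1})/2>1/4$. Let $y_j$ be the centres of a minimal cover of $X$ by balls of radius $\sigma/4$. If $|x-y_j|\le\sigma/4$, then $1-k(x,y_j)^2\le1/8$, and~\eqref{line} gives $2|\Pi_{y_j}P\phi(x)|^2\ge|P\phi(x)|^2$. Hence $Q_2+2\sum_j\Pi_{y_j}$ is feasible in~\eqref{tau}.
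\end{proof}

\subsection{Bounds that do not depend on the bandwidth}
The measure $\omega=\mu/(mp)$ is finite by Theorem~\ref{T1}(ii). Let $K$ be the operator with kernel $k$ on $L^2(\omega)$. The unitary map $f\mapsto f/\sqrt{mp}$ from $L^2(\omega)$ to $L^2(\mu)$ identifies $K-u\otimes u$ with $G$. So $K-u\otimes u\preceq I$, and in this subsection we regard $E$ as the fixed space of $K-u\otimes u$. The next lemma uses the compound kernel argument of Gantmacher and Krein~\cite{GK}.

\begin{lemma}\label{L2}
Let $\nu$ be a finite measure on a compact subset of $\R$. Let $K_0$ act on $L^2(\nu)$ with a continuous psd kernel $k_0>0$ such that $\det[k_0(x_i,y_j)]_{i,j=1}^2>0$ whenever $x_1<x_2$ and $y_1<y_2$. If $K_0-u\otimes u\preceq I$, the fixed space of $K_0-u\otimes u$ has dimension at most $2$.
\end{lemma}
\begin{proof}
Otherwise the fixed vectors orthogonal to $u$ form a space of dimension at least $2$, on which $K_0=I$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_0$. The min-max principle gives $\lambda_2\le1$, and $\lambda_1$ is simple by (F1). Hence $\lambda_1>\lambda_2=\lambda_3=1$. It follows that the largest eigenvalue $\lambda_1\lambda_2=\lambda_1\lambda_3$ of $K_0\otimes K_0$ on antisymmetric functions is not simple. But this operator is unitarily equivalent to the integral operator on $\{x_1<x_2\}$ with the positive kernel $\det[k_0(x_i,y_j)]$. This contradicts (F1).
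\end{proof}

\begin{proof}[Proof of (ii)]
For $x_1<x_2$ and $y_1<y_2$,
\[
\frac{k(x_1,y_1)k(x_2,y_2)}{k(x_1,y_2)k(x_2,y_1)}=e^{2(x_2-x_1)(y_2-y_1)/\sigma^2}>1.
\]
So $\dim E\le2$ by Lemma~\ref{L2}.

Now let $\mu$ be the Lebesgue measure on an interval, and let $\chi$ be optimal. The function $A\chi$ is Lipschitz and $1/|A\chi|$ is integrable. Therefore $A\chi$ has no zero on $X$. On the other hand $A\sqrt m=0$, so $\int\sqrt m\,A\chi\rmd\mu=0$. A continuous scalar function cannot have both properties. Thus every solution has rank $2$.

Suppose that $\calL(\bM')=0$ with $\bM'\ne0$. Integration gives $\Tr\bM'=0$. So, for $\bM\in\mathcal M$, the line $\bM+\R\bM'$ contains a singular psd matrix. This matrix gives a solution of rank at most $1$, a contradiction. Hence $\calL$ is injective and the solution is unique.
\end{proof}

\begin{proof}[Proof of (iii)]
The function $p$ is common to all solutions, so $\omega$ and $E$ are invariant under $O(D)$. Let $R$ be the reflection in a hyperplane $\theta^\perp$. On functions that are odd under $R$, the operator $K-u\otimes u$ acts as the integral operator on $\{\langle x,\theta\rangle>0\}$ with kernel $k(x,y)-k(x,Ry)>0$. By (F1), a non-zero odd element $f$ of $E$ has constant sign on this half-space, and so $\int\langle x,\theta\rangle f\rmd\omega\ne0$.

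Consider the map $f\mapsto\int xf(x)\rmd\omega(x)$ from $E$ to $\R^D$. If $f$ is in its kernel, so is the odd function $f-f\circ R$, which must then vanish. Reflections generate $O(D)$, so the kernel consists of radial functions. On radial functions, $K$ acts through
\[
k_0(r,r')=e^{-(r^2+r'^2)/\sigma^2}\sum_{j\ge0}c_j(rr')^{2j},\qquad c_j>0,
\]
as one sees by averaging $e^{2\langle x,y\rangle/\sigma^2}$ over $O(D)$. By the Cauchy--Binet formula, $k_0$ satisfies the assumptions of Lemma~\ref{L2} for $r,r'\ge0$. The radial part of $E$ therefore has dimension at most $2$, and $\dim E\le D+2$.
\end{proof}

\section{SDP embedding and out-of-sample extension}\label{S4}
In this section $\mu$ is a probability measure, $x_1,\dots,x_n$ are independent with law $\mu$, and $\mu_n$ is their empirical measure.

\begin{theorem}[Optimal sampling rate]\label{T3}\leavevmode
\begin{itemize}
\item[(i)] Let $a$ be admissible and $\delta\in(0,1)$. With probability at least $1-\delta$, the extension~\eqref{oos} of every solution of~\eqref{SDP} satisfies
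\[
0\le v-\Tr(A\hat B)\le C\kappa^2\,\frac{\tau(a)^2+\log(1/\delta)}n.
\]
\item[(ii)] Let $X$ be the unit sphere $\mathbb S^q$ with $q\ge2$, let $a(x,y)=\langle x,y\rangle$ and $d=1$. Then $\kappa=1$ and $\tau(a)=q+1$. Let $n\ge q^8$. For every estimator that maps the sample to a psd kernel $\tilde b$ with $\tilde b(x,x)\le1$, there is a probability measure $\mu$ such that $\E[v-\Tr(A\tilde B)]\ge c\,\tau(a)^2/n$.
\end{itemize}
\end{theorem}

Part (i) requires neither a spectral gap nor uniqueness of the solution. We prove it here, and we prove (ii) in Section~\ref{S5}. After dividing $d$ by $\kappa^2$, we may assume that $\kappa=1$.

\subsection{Reformulation of the objective}
Put $z=\sqrt d\,\psi$, so that $|z|\le1$. Let $\calW$ be the set of operators $W:\calH\to\ell^2$ with $\|W\|_{HS}=1$, and define
\[
f_W(x)=|Wz(x)|,\qquad J(W)=\int f_W\rmd\mu,\qquad J_n(W)=\int f_W\rmd\mu_n.
\]
These are concave functions of $W^*W$, which ranges over all psd operators of trace one.

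For a feasible $\chi$, the operator $\Gamma_\chi=\int\chi\otimes\psi\rmd\mu$ satisfies $\Gamma_\chi\psi=A\chi$ and
\begin{equation}
\sqrt{\Phi(\chi)}=\|\Gamma_\chi\|_{HS}=\max_{W\in\calW}\int\langle\chi,W\psi\rangle\rmd\mu.\label{bil}
\end{equation}
For fixed $W$, the last integral is largest at $\chi_W=\sqrt d\,Wz/|Wz|$, where it equals $J(W)$. Hence
\begin{equation}
\Phi(\chi_W)\ge J(W)^2\qquad\text{and}\qquad s:=\sqrt v=\max_{\calW}J\in(0,1].\label{J}
\end{equation}
If $\chi$ is optimal, then $W_\star=\Gamma_\chi/s$ maximizes $J$. The same reasoning applies to~\eqref{SDP}. It shows that the normalization $\hat W$ of $\sum_i\xi_i\otimes\psi(x_i)$ maximizes $J_n$, and that $\hat\chi=\chi_{\hat W}$.

Let $w=f_{W_\star}=pd/s$. Then $\int f_W^2/w\rmd\mu=s\Tr(WTW^*)$, and expanding the square gives
\begin{equation}
2\big(s-J(W)\big)=\int\frac{(f_W-w)^2}w\rmd\mu+s\Tr\big(W(I-T)W^*\big).\label{curv}
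\end{equation}
Let $\Pi$ be the spectral projector of $T$ for the interval $(1/2,1]$. By~\eqref{trace}, its rank $r$ is at most $2\tau(a)$, and $I-T\succeq(I-\Pi)/2$. Set $\calW_\eps=\{W\in\calW:J(W)\ge s-\eps\}$. Since $w\le1$, identity~\eqref{curv} gives
\begin{equation}
\int(f_W-w)^2\rmd\mu\le2\eps\quad\text{and}\quad\|W(I-\Pi)\|_{HS}^2\le4\eps/s\qquad\text{for }W\in\calW_\eps.\label{loc}
\end{equation}
In particular $W_\star=W_\star\Pi$.

\subsection{Objective discretization}
For a class of functions $\calF$, let $\Rad(\calF)=\E\sup_{f\in\calF}|n^{-1}\sum_i\zeta_if(x_i)|$, where the $\zeta_i$ are independent uniform signs.

\begin{lemma}\label{L3}
For every $\eps>0$, we have $\Rad(\{f_W-w:W\in\calW_\eps\})\le C\big(r\sqrt{\eps/(sn)}+r^2/n\big)$.
\end{lemma}
\begin{proof}
It suffices to bound the classes $\calF_1=\{f_W-f_{W\Pi}\}$ and $\calF_2=\{f_{W\Pi}-w\}$, both indexed by $W\in\calW_\eps$.

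(The infinite dimensional part.) Let $h$ be a centred Gaussian vector in $\calH$ with covariance $W^*W$, and let $h'=(I-\Pi)h$. Then
\begin{equation}
f_W=\sqrt{\pi/2}\;\E_h|\langle h,z\rangle|,\qquad f_{W\Pi}=\sqrt{\pi/2}\;\E_h|\langle\Pi h,z\rangle|,\label{gauss}
\end{equation}
and $\E|h'|\le2\sqrt{\eps/s}$ by~\eqref{loc}. By homogeneity, $|\langle h,z\rangle|-|\langle\Pi h,z\rangle|$ is $|h'|$ times an element of
\[
\mathcal G=\big\{|\langle\alpha,z\rangle+\langle\alpha',z\rangle|-|\langle\alpha,z\rangle|:\ \alpha\in\operatorname{ran}\Pi,\ |\alpha'|\le1\big\}.
\]
Hence $\Rad(\calF_1)\le C\sqrt{\eps/s}\,\Rad(\mathcal G)$. The vector $\alpha$ is unbounded. However, when $|t|\le1$, the number $|l+t|-|l|$ does not change if $l$ is truncated to $[-1,1]$. We may therefore truncate $\langle\alpha,z\rangle$ in the definition of $\mathcal G$. Now (F3) and (F5) give $\Rad(\mathcal G)\le C\sqrt{r/n}$, and so $\Rad(\calF_1)\le C\sqrt{r\eps/(sn)}$.

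(The finite dimensional part.) By concavity of $J$, the set $\mathcal K=\{\Pi W^*W\Pi:W\in\calW_\eps\}$ is convex. It is bounded, and its affine dimension is at most $r^2$. With $F_M=\sqrt{\langle z,Mz\rangle}$, we have $\calF_2=\{F_M-w:M\in\mathcal K\}$, and this class contains $0$. Fix the sample, equip $\mathcal K$ with the pseudometric $\|F_M-F_{M'}\|_{L^2(\mu_n)}$, and let $\Delta$ be its diameter.

Let $0<\eta\le\Delta$ and $t=(\eta/(2\Delta))^2$. For non-negative numbers,
\[
\big|\sqrt{y_0+ty_1}-\sqrt{y_0+ty_2}\big|\le\sqrt t\,\big|\sqrt{y_1}-\sqrt{y_2}\big|.
\]
Thus, for $M\in\mathcal K$, the subset $(1-t)M+t\mathcal K$ of $\mathcal K$ contains $M$ and has diameter at most $\eta/2$. Points at distance greater than $\eta$ give disjoint subsets. Comparing volumes in the affine hull of $\mathcal K$, we find that a family of points at mutual distances greater than $\eta$ has at most $t^{-r^2}=(2\Delta/\eta)^{2r^2}$ elements. By (F4),
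\[
\Rad(\calF_2)\le Cr\,n^{-1/2}\,\E\Delta.
\]
By~\eqref{loc}, each $f\in\calF_2$ satisfies $\int f^2\rmd\mu\le4\eps+8\eps/s\le12\eps/s$. Also $|f|\le1$. Applying (F3) to the squares of these functions gives
\[
\E\Delta^2\le4\,\E\sup_{f\in\calF_2}\int f^2\rmd\mu_n\le C\big(\eps/s+\Rad(\calF_2)\big).
\]
The last two inequalities imply $\Rad(\calF_2)\le C(r\sqrt{\eps/(sn)}+r^2/n)$.
\end{proof}

\subsection{Putting all together}
\begin{proof}[Proof of Theorem~\ref{T3}(i)]
Let $t=\log(1/\delta)$, let $\eps=C_1(r^2/s+t)/n$, and put
\[
Z=\sup_{W\in\calW_\eps}\Big|\int(f_W-w)\rmd(\mu_n-\mu)\Big|.
\]
By Lemma~\ref{L3},~\eqref{loc} and (F6), with probability at least $1-\delta$,
\[
Z\le C\Big(r\sqrt{\frac\eps{sn}}+\frac{r^2}n+\sqrt{\frac{\eps t}n}+\frac tn\Big).
\]
The right side is smaller than $\eps$ if the absolute constant $C_1$ is large enough.

Suppose that this event occurs and that $J(\hat W)<s-\eps$. The segment from $W_\star^*W_\star$ to $\hat W^*\hat W$ then contains a point $W^*W$ with $J(W)=s-\eps$. Since $J_n$ is concave on this segment and $J_n(\hat W)\ge J_n(W_\star)$, we have $J_n(W)\ge J_n(W_\star)$. This gives $Z\ge\eps$, a contradiction. So $J(\hat W)\ge s-\eps$, and by~\eqref{J},
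\[
v-\Tr(A\hat B)\le s^2-J(\hat W)^2\le2s\eps\le2C_1\,\frac{4\tau(a)^2+t}n.\qedhere
\]
\end{proof}

Together with Proposition~\ref{P1}, this shows that $\hat b$ approaches the set of optimal kernels at a polynomial rate.

In the experiments of~\cite{FADS}, the normalization of the diffusion kernel is also estimated from the sample. Let $\hat a$ be the kernel~\eqref{diff} built from $\mu_n$, and let $\hat d(x)=\hat a(x,x)$. Let $\hat b$ be obtained from~\eqref{SDP} and~\eqref{oos} with $(\hat a,\hat d)$ in place of $(a,d)$. In the notation of~\cite{FADS}, $\hat b=n\,b_{\star,e}$. This procedure is also consistent.

\begin{corollary}[Empirical normalization]\label{C1}
Let $a=\bar a$ and $d(x)=\bar a(x,x)$, and let $\vartheta$ be as in Proposition~\ref{P1}. There is a constant $C$, depending on $X,\mu,\sigma$, such that for $n\ge C\log(2/\delta)$, with probability at least $1-\delta$,
\[
\operatorname{dist}(\hat b)\le C\big(\log(2/\delta)/n\big)^{\vartheta/2}.
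\]
\end{corollary}
\begin{proof}
Here constants may depend on $X,\mu,\sigma$, and we do not rescale $d$. Let $\eta=\sqrt{\log(2/\delta)/n}$ and $\hat m=\int\phi\rmd\mu_n$. By~\eqref{gauss} and (F3), $\Rad(\{f_W:W\in\calW\})\le Cn^{-1/2}$. We apply (F6) to this class and to the unit ball of the Gaussian space $\calH$. With probability at least $1-\delta$,
\[
\sup_{\calW}|J_n-J|\le C\eta\qquad\text{and}\qquad|\hat m-m|\le C\eta.
\]
Since $\min_Xm>0$, both $\sqrt{d(x)}$ and $z(x)=|P\phi(x)|\,P\phi(x)/m(x)$ are Lipschitz functions of $m\in\calH$ near its true value, uniformly in $x\in X$. Their empirical versions $\hat d^{1/2}$ and $\hat z$ are thus uniformly within $C\eta$ of them.

The operator $\hat W$ now maximizes $\int|W\hat z|\rmd\mu_n$, so $J(\hat W)\ge s-C\eta$. The embedding $\chi=\sqrt d\,\hat W\hat z/|\hat W\hat z|$ is feasible, and~\eqref{bil} gives $\sqrt{\Phi(\chi)}\ge J(\hat W)-C\eta$. Hence $v-\Phi(\chi)\le C\eta$. The kernel of $\chi$ is uniformly within $C\eta$ of $\hat b$, and Proposition~\ref{P1} concludes the proof.
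\end{proof}

\section{Illustrative examples and sharpness}\label{S5}

\subsection{Spheres}
\paragraph{The bound $\tau(a)$ is attained.}
Let $\mu$ be the uniform probability measure on $\mathbb S^q$, let $a(x,y)=\langle x,y\rangle$ and $d=1$. Then $(q+1)A$ is the projector onto linear functions, so $(q+1)\Tr(AB)\le\Tr B\le1$. Equality holds exactly when $b$ is a bilinear form with unit diagonal, that is, when $b=a$. The unique solution has rank $q+1$. The choice $Q=I$ in~\eqref{tau} and Theorem~\ref{T1} give $\tau(a)=q+1$.

\paragraph{The diagonal must be positive everywhere.}
Let $X$ be the one-point compactification of the disjoint union of the $\mathbb S^q$, $q\ge1$. Give $\mathbb S^q$ the uniform measure of mass $2^{-q}$, and let $d=1$. Put $a(x,y)=\langle x,y\rangle/q$ on $\mathbb S^q\times\mathbb S^q$, and $a=0$ elsewhere. This kernel is continuous and psd, and its diagonal vanishes at only one point. Every solution restricts to the previous one on each sphere, so it has infinite rank.

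\paragraph{The term $D$ in Theorem~\ref{T2} is needed.}
Take the diffusion kernel of the uniform measure on $\mathbb S^{D-1}$, with $d=1$ and any $\sigma$. Then $p$ and $m$ are constant on $X$, and $A$ annihilates constants, so $E$ has no radial part. The proof of Theorem~\ref{T2}(iii) embeds $E\neq0$ equivariantly into the irreducible representation $\R^D$. Hence $\dim E=D$. The projector onto $E$ has constant diagonal, so by~\eqref{KKT} a multiple of it is a solution of rank $D$.

\subsection{Large rank in dimension three}
The next construction follows the idea of Colin de Verdi\`ere~\cite{CdV} of embedding a complete graph in order to create a multiple eigenvalue.

\begin{proposition}\label{P2}
For every $r\ge1$ there are a finite set $X\subset\R^3$, a measure $\mu$, a bandwidth $\sigma$ and a function $d>0$ such that~\eqref{VP}, with the diffusion kernel, has a solution of rank $r$.
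\end{proposition}
\begin{proof}
(The points.) Let $O=\{o_0,\dots,o_r\}$ be distinct points of the curve $y\mapsto(y,y^2,y^3)$. The segments $[o_i,o_j]$ meet only at their endpoints. Given parameters $t_{ij}=t_{ji}\in[t,2t]$, remove from $[o_i,o_j]$ its open middle part of length $\sqrt{t_{ij}}$. This leaves a star $S_i$ around each $o_i$. Fix $t$ so small that the distance between $S_i$ and $S_j$ is always $\sqrt{t_{ij}}$.

Define the cost of a walk as the sum of its squared step lengths. On each arm of each star, keep the centre and $L$ further equally spaced points, the last one at the tip. Fix $L$ so large that walking along an arm costs at most $t/8$. This gives a finite set $X=O\cup Y$, which depends continuously on $(t_{ij})$.

(Tuning the gaps.) Let $\bK$ be the Gaussian kernel matrix of $X$, let $\lambda=2\,\#X$, and set
\[
\mathbf H=\bK_{XO}+\bK_{XY}(\lambda\mathbf I-\bK_{YY})^{-1}\bK_{YO}.
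\]
By the Neumann series, $\mathbf H(x,o_j)$ is the sum of $\lambda^{-\ell}e^{-\mathrm{cost}/\sigma^2}$ over all walks from $x$ to $o_j$ with $\ell\ge0$ intermediate points, all in $Y$. The weights $\lambda^{-\ell}$ of these walks sum to at most $2$. A walk from $S_i$ to $S_j$ either jumps directly between them or changes star at least twice. In both cases it costs at least $t_{ij}$. Hence, for $x\in X\cap S_i$ and $j\ne i$,
\begin{equation}
\mathbf H(x,o_j)\le2e^{-t_{ij}/\sigma^2},\quad\mathbf H(x,o_i)\ge\lambda^{-L}e^{-t/(8\sigma^2)},\quad\mathbf H(o_i,o_j)\ge\lambda^{-2L}e^{-(t_{ij}+t/4)/\sigma^2}.\label{walk}
\end{equation}
Put $h=e^{-3t/(2\sigma^2)}$. For small $\sigma$, we have $\mathbf H(o_i,o_j)>h$ when $t_{ij}=t$, and $\mathbf H(o_i,o_j)<h$ when $t_{ij}=2t$. By the Poincar\'e--Miranda theorem, we can choose $(t_{ij})$ so that $\mathbf H(o_i,o_j)=h$ for all $i\ne j$.

(The certificate.) Let $\bL$ be the diagonal matrix with entries $\lambda$ on $Y$ and $\mathbf H(o_i,o_i)-h>0$ at $o_i$. The $Y$ block of $\bL-\bK$ is positive definite, and its Schur complement is $-h\mathbf 1\mathbf 1^\top$. So $\bL-\bK$ has one negative eigenvalue and nullity $r$. Its null vectors are given by $f(o_j)=c_j$ with $\sum_jc_j=0$, and $f(x)=\lambda^{-1}\sum_j\mathbf H(x,o_j)c_j$ on $Y$. For small $\sigma$, no row of $\mathbf H$ is constant, by~\eqref{walk}. The projector $\mathbf Z$ onto the null space therefore has a positive diagonal.

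Let $\mu$ be the positive Perron vector of $\bL^{-1}\bK$, viewed as a measure on $X$. The matrix of $k(x,y)-u(x)u(y)$ is $\bar\bK=\bK-\bK\mu\mu^\top\bK/(\mu^\top\bK\mu)$. Passing from $\bL^{-1/2}\bK\bL^{-1/2}$ to $\bL^{-1/2}\bar\bK\bL^{-1/2}$ replaces the only eigenvalue above $1$ by zero. Thus $\bL-\bar\bK\succeq0$ and $(\bL-\bar\bK)\mathbf Z=0$.

Make the change of variables $b(x,y)=\mathbf Z'_{xy}\sqrt{m(x)m(y)}/(\mu_x\mu_y)$, and let $d(x)=\mathbf Z_{xx}m(x)/\mu_x^2$. The constraints become $\mathbf Z'\succeq0$ and $\mathbf Z'_{xx}\le\mathbf Z_{xx}$. The objective becomes
\[
\Tr(\bar\bK\mathbf Z')\le\Tr(\bL\mathbf Z')\le\Tr(\bL\mathbf Z)=\Tr(\bar\bK\mathbf Z).
\]
So $\mathbf Z'=\mathbf Z$ is a solution of rank $r$.
\end{proof}

\subsection{Lower bound on the sampling error}
\begin{proof}[Proof of Theorem~\ref{T3}(ii)]
(A family of measures.) Let $e_0,\dots,e_q$ be the standard basis of $\R^{q+1}$, and let
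\[
Y=\big\{(e_0\pm e_i\pm e_j)/\sqrt3:\ 1\le i<j\le q\big\}.
\]
Give each point of $Y$ the mass $\omega(x)=\gamma:=1/(2q^2)$. The matrix $\gamma\sum_{x\in Y}x\otimes x$ is diagonal, with entries at most $1/3$. So there are masses $\omega(e_j)\in[2/3,1]$ such that $\int x\otimes x\rmd\omega=I$.

Let $t=c_0q/\sqrt n\le q^{-3}$, where $c_0\in(0,1]$ is a small absolute constant. For signs $\theta=(\theta_{ij})_{1\le i<j\le q}$, let $\bM_\theta$ be the symmetric matrix with diagonal $(1,q^{-2},\dots,q^{-2})$, with entries $t\theta_{ij}$ for $1\le i<j\le q$, and with zeros in the rest of row and column $0$. It is positive definite by diagonal dominance. Define
\[
w_\theta(x)=\sqrt{\langle x,\bM_\theta x\rangle},\qquad\mu_\theta=w_\theta\,\omega/Z,\qquad Z=\int w_\theta\rmd\omega.
\]
On the four points of $Y$ indexed by $(i,j)$, we have $3w_\theta^2=1+2q^{-2}\pm2t\in[1,2]$, with each sign occurring twice. Hence $Z$ does not depend on $\theta$, and $Z\in[2/3,3]$.

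(The loss.) Consider~\eqref{VP} for $\mu_\theta$, and let $\chi$ be feasible. Let $R$ be the residual of $w_\theta\chi$ after orthogonal projection onto linear maps in $L^2(\omega;\ell^2)$. The coordinate functions are orthonormal in $L^2(\omega)$, so $Z^2\Phi(\chi)=\|w_\theta\chi\|^2-\|R\|^2$. The choice $\chi(x)=\bM_\theta^{1/2}x/w_\theta(x)$ has $|\chi|=1$ and $R=0$, so it is optimal. Therefore
\[
Z^2\big(v-\Phi(\chi)\big)=\int w_\theta^2(1-|\chi|^2)\rmd\omega+\|R\|^2.
\]
The map $F(x)=\sum_j\langle x,e_j\rangle w_\theta(e_j)\chi(e_j)$ can be computed from $\chi$ without knowing $\theta$. It satisfies
\[
w_\theta(x)\chi(x)-F(x)=R(x)-\sum_j\langle x,e_j\rangle R(e_j).
\]
Since $\gamma\sum_Yx\otimes x\preceq I/3$ and $\omega(e_j)\ge2/3$, this gives $\gamma\sum_Y|w_\theta\chi-F|^2\le2\|R\|^2$. Moreover $(w_\theta-|F|)^2\le2|w_\theta\chi-F|^2+2w_\theta^2(1-|\chi|^2)$. We conclude that
\begin{equation}
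v-\Phi(\chi)\ge\frac\gamma{36}\sum_{x\in Y}\big(w_\theta(x)-|F(x)|\big)^2.\label{loss}
\end{equation}

(Testing.) Changing one sign $\theta_{ij}$ changes $w_\theta$ at four points only, by an amount between $t/2$ and $2t$. The $\chi^2$-divergence between the two measures is at most $C\gamma t^2\le Cc_0^2/n$. For small $c_0$, the laws of the two samples are thus within $1/2$ in total variation.

Given an embedding of $\tilde b$, estimate $\theta_{ij}$ by the sign for which $w_\theta$ is closest to $|F|$ at $(e_0+e_i+e_j)/\sqrt3$. Each wrong sign contributes at least $t^2/16$ to the sum in~\eqref{loss}. By (F7), for some $\theta$ the expected number of wrong signs is at least $\binom q2/4$. The expected loss is then at least $c\,q^2\gamma t^2$, which is a constant multiple of $q^2/n$.
\end{proof}

\section{Related work}

\paragraph{Rank of semi-definite programs}
Barvinok~\cite{Bar} and Pataki~\cite{Pat} showed that a program with $n$ constraints has some solution of rank at most $\sqrt{2n}$. Bhardwaj and Narayanan~\cite{BN} showed that this order is attained by unique solutions of max-cut relaxations. For a cost drawn from the Gaussian orthogonal ensemble, Esfandiari and Hajiaghayi~\cite{EH} showed that every solution has rank of order $n^{2/5}$. Bounds independent of $n$ are known under conditions on the sparsity pattern~\cite{ELV,GHW}. A diffusion matrix is in general dense and has rank $n-1$, so these conditions do not apply to it, and neither does a bound by the rank of the cost. Proposition~1 of~\cite{FADS} rewrites the program as a nuclear norm minimization, which motivates a low rank but does not bound it.

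\paragraph{Maps into spheres}
Karpukhin and Stern~\cite{KS} and Vinokurov~\cite{Vin} proved that the harmonic maps arising in eigenvalue optimization on manifolds take values in finite dimensional spheres. Theorem~\ref{T1} is a non-local counterpart, with an explicit bound that is uniform in the measure. Counting null vectors of $p-A$ through the operator $p^{-1/2}Ap^{-1/2}$ is a form of the classical Birman--Schwinger principle.

\paragraph{Sampling semi-definite programs}
Barak, Hardt, Holenstein and Steurer~\cite{BHHS} proved that subsampling approximately preserves the value of dense basic semi-definite programs. Arias-Castro and Pelletier~\cite{AP} studied the continuum limit of Maximum Variance Unfolding. Our use of localization follows~\cite{BBM}. It was applied in~\cite{CCLN} to semi-definite programs of fixed size with a noisy cost. Gaussian averages such as~\eqref{gauss} are familiar from the psd Grothendieck inequality~\cite{Nes}. To our knowledge, the only earlier sampling guarantee for the SDP embedding is Theorem~3 of~\cite{FADS}.

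\section{Conclusions}
For an admissible kernel, the number $\tau(a)$ controls both the dimension of the SDP embedding and the sampling error of its out-of-sample extension, for every distribution of the data. Some questions specific to the diffusion kernel remain open. We have not determined how fast the largest possible rank grows as $\sigma\to0$ in a fixed dimension $D\ge2$. Also, the rate $1/n$ is proved for a fixed kernel. When the normalization is estimated from the same sample, the proof of Corollary~\ref{C1} only gives $n^{-1/2}$ for the objective.

\appendix
\section{Useful classical results}
All function classes below consist of continuous functions on a compact metric space, so their suprema are measurable.
\begin{itemize}
\item[(F1)] (Perron--Jentzsch; see~\cite[Section XIII.12]{RS}.) On a non-zero finite measure space, an integral operator with a bounded, symmetric, strictly positive kernel has a simple largest eigenvalue, with an a.e.\ positive eigenfunction.
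\item[(F2)] (\L ojasiewicz; see~\cite[Section 2.6]{BCR}.) Let $f,g$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$ depending on $f$ and $g$.
\item[(F3)] (Symmetrization and contraction~\cite{LT}.) We have $\E\sup_{f\in\calF}|\int f\rmd(\mu_n-\mu)|\le2\Rad(\calF)$. If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $\Rad(\varphi\circ\calF)\le2L\Rad(\calF)$. Moreover $\Rad$ is subadditive under sums of classes, and $\Rad(\{\langle\alpha,z\rangle:|\alpha|\le1\})\le n^{-1/2}\sup|z|$.
\item[(F4)] (Dudley's bound~\cite{VW}.) Fix the sample. Suppose that $\calF$ contains $0$, has diameter $\Delta$ in $L^2(\mu_n)$, and has $\eta$-covering numbers at most $(2\Delta/\eta)^q$ for $0<\eta\le\Delta$, where $q\ge1$. Then $\E_\zeta\sup_{f\in\calF}|n^{-1}\sum_i\zeta_if(x_i)|\le C\Delta\sqrt{q/n}$.
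\item[(F5)] (\cite[Sections 2.6 and 2.14]{VW}.) The truncations to $[-1,1]$ of the functions in an $r$-dimensional vector space, $r\geq1$, form a VC-subgraph class of index at most $r+2$. This class satisfies $\Rad\le C\sqrt{r/n}$.
\item[(F6)] (Talagrand's inequality; see~\cite{Bou,BBM}.) Suppose that $|f|\le1$ and $\int f^2\rmd\mu\le V$ for all $f\in\calF$. With probability at least $1-e^{-t}$, we have $\sup_{f\in\calF}|\int f\rmd(\mu_n-\mu)|\le C(\Rad(\calF)+\sqrt{Vt/n}+t/n)$.
\item[(F7)] (Assouad's lemma~\cite{Tsy}.) Let probability laws be indexed by $\{\pm1\}^N$, and suppose that laws whose indices differ in one coordinate are within $1/2$ in total variation. For every estimator of the index, the expected number of wrong coordinates is at least $N/4$ under one of these laws.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
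\bibitem{FADS} M.~Fanuel, A.~Aspeel, J.-C. Delvenne and J.~A.~K. Suykens. Positive semi-definite embedding for dimensionality reduction and out-of-sample extensions. arXiv:1711.07271.
\bibitem{JBAS} M.~Journ\'ee, F.~Bach, P.-A. Absil and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{GK} F.~R. Gantmacher and M.~G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.
\bibitem{CdV} Y.~Colin de Verdi\`ere. Sur la multiplicit\'e de la premi\`ere valeur propre non nulle du laplacien. \emph{Comment. Math. Helv.} 61, 1986.
\bibitem{Bar} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
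\bibitem{BN} A.~Bhardwaj and V.~Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.
\bibitem{EH} H.~Esfandiari and M.~Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.
\bibitem{ELV} M.~Eisenberg-Nagy, M.~Laurent and A.~Varvitsiotis. Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope. arXiv:1205.2040.
\bibitem{GHW} F.~G\"oring, C.~Helmberg and M.~Wappler. The rotational dimension of a graph. \emph{J. Graph Theory} 66, 2011.
\bibitem{KS} M.~Karpukhin and D.~Stern. Existence of harmonic maps and eigenvalue optimization in higher dimensions. arXiv:2207.13635.
\bibitem{Vin} D.~Vinokurov. Maximizing higher eigenvalues in dimensions three and above. arXiv:2506.09328.
\bibitem{BHHS} B.~Barak, M.~Hardt, T.~Holenstein and D.~Steurer. Subsampling mathematical relaxations and average-case complexity. arXiv:0911.5526.
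\bibitem{AP} E.~Arias-Castro and B.~Pelletier. On the convergence of maximum variance unfolding. arXiv:1209.0016.
\bibitem{BBM} P.~L. Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33, 2005.
\bibitem{CCLN} S.~Chr\'etien, M.~Cucuringu, G.~Lecu\'e and L.~Neirac. Learning with semi-definite programming: new statistical bounds based on fixed point analysis and excess risk curvature. arXiv:2004.01869.
\bibitem{Nes} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.
\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics IV}. Academic Press, 1978.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
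\bibitem{Bou} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 2002.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
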